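# The Last Transaction and the Long-Run Distribution of Wealth in Portfolio Optimization with Fixed and Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

We ask whether an investor who pays a fixed fee for each transaction ever stops trading. The investor has power utility with exponent $\gamma\in(0,1)$ and may neither borrow nor sell short. The stock has mean return $\alpha$ and volatility $\sigma$, the interest rate lies in $(0,\alpha)$, and the discount rate is $\delta>\gamma\alpha$. If $\delta>\alpha$, every optimal control makes finitely many transactions almost surely. If $\delta<\alpha$, a stockholder never sells out, and he trades forever when $\sigma^2\le2\alpha$. These thresholds do not depend on the costs. When $\sigma^2<2\alpha$ and $\delta$ lies strictly between the frictionless certainty-equivalent return and $\alpha$, the laws of optimal wealth are tight on $(0,\infty)$. If, in addition, the Merton proportion is below one, we find the Pareto exponent of their long-run averages. Without the fixed fee, wealth would tend to zero.

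## 1. INTRODUCTION

Chancelier, Øksendal and Sulem [5] approximate the value $V$ of the portfolio problem of [15] by the values $V_n$ attainable with at most $n$ transactions. Their controls may have a last transaction or go on forever. Section 2 studies which of the two occurs at the optimum.

The answer (Subsection 2.1) is governed by the sign of $\delta-\alpha$. A small stock holding $\varepsilon$ can be left to grow until it is worth the fee, and this option has a value of order $\varepsilon^\beta$, where $\beta<1$ exactly when $\delta<\alpha$. In that case the investor always keeps some stock (Subsection 2.3). The converse, that for $\delta>\alpha$ trading ends with probability one from every initial position, needs a global argument (Subsection 2.4). We also show that $V_n=V$ for some $n$, at some position containing stock, if and only if $\delta\ge\alpha$.

Earlier work on a constant fee with power utility gives viscosity characterizations [2, 15], asymptotics for a small fee [1, 2], and optimal strategies on a finite horizon [3]. Stationary rules are known when the fee is proportional to wealth [14] or the utility is exponential [12], but there the weight of the fee does not depend on how rich the investor is. To our knowledge, neither the total number of transactions nor the long-run law of wealth has been determined in the present model.

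Section 3 is about that law. For a range of discount rates, the fee keeps wealth away from zero, although the investor has no income (Subsection 3.1), and the long-run distribution has a power tail (Subsection 3.2). It is classical that multiplicative growth with a force pushing away from zero produces power tails [7, 11]. In saving models this force is usually labor income [4]; here it comes from the transaction fee. The numerical example of [5] lies in this range (Subsection 3.3).

Our proofs compare controls directly and use no smoothness of $V$ or description of the no-transaction region. The critical case $\delta=\alpha$ is treated only for a segment of initial positions, and we do not prove that the long-run distribution is unique.

## 2. THE NUMBER OF TRANSACTIONS

**2.1. The model and the main result.** Throughout,
$$0<r<\alpha,\qquad \sigma>0,\qquad 0<\gamma<1,\qquad \delta>\gamma\alpha,\qquad k>0,\qquad 0\le\lambda<1. \tag{2.1}$$
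The position $\zeta_t=(X_t,Y_t)$ consists of cash and stock. A control consists of a progressively measurable consumption rate $c_t\ge0$, stopping times $0\le\tau_1<\tau_2<\dots$ tending to infinity (possibly infinite from some index on), and $\mathcal F_{\tau_j}$-measurable amounts $\xi_j\ne0$. Between transactions,
$$dX_t=(rX_t-c_t)\,dt,\qquad dY_t=\alpha Y_t\,dt+\sigma Y_t\,dW_t,$$
and at time $\tau_j$ the position jumps by $(-k-\xi_j-\lambda|\xi_j|,\ \xi_j)$. The initial position is $\zeta_{0-}=\zeta=(x,y)$. The control is *admissible* if $\zeta_t$ stays in $[0,\infty)^2$. We use the weak formulation: the filtered probability space carrying the Brownian motion $W$ is part of the control.

With $U(c)=c^\gamma/\gamma$, put
$$V(\zeta)=\sup E\int_0^\infty e^{-\delta t}U(c_t)\,dt,$$
the supremum being over admissible controls. Let $N\le\infty$ be the total number of transactions, and let $V_n$ be the supremum over controls with $N\le n$. A transaction *sells out* if it leaves $Y=0$. We write $|\zeta|=x+y$ and $Z_t=|\zeta_t|$. Discounted quantities are zero at infinite times.

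Without transactions the problem is deterministic, and
$$V_0(x,y)=Ax^\gamma,\qquad A=\frac1\gamma\Big(\frac{1-\gamma}{\delta-\gamma r}\Big)^{1-\gamma}.$$
Its optimal rule, which we call the *cash rule*, gives $X_t=xe^{(r-\delta)t/(1-\gamma)}$.

Put $\mu=\alpha-\sigma^2/2$ and $S_t=e^{\mu t+\sigma W_t}$. Let $T(u)$ be the first time that $S$ reaches $u\ge1$. Then
$$Ee^{-\delta T(u)}=u^{-\beta},\qquad\text{where }\beta>0,\quad \tfrac12\sigma^2\beta^2+\mu\beta=\delta. \tag{2.2}$$
Note that $\beta>\gamma$ and that $\beta-1$ has the sign of $\delta-\alpha$.

**Theorem 2.1.** (a) *The suprema defining $V$ and $V_n$ are attained.*

(b) *Let $\delta<\alpha$ and $y>0$. Under every optimal control, a.s. $Y_t>0$ for all $t$, and $P(N>n)>0$ for all $n$. If also $\sigma^2\le2\alpha$, then $N=\infty$ a.s.*

(c) *Let $\delta>\alpha$. Under every optimal control, $N<\infty$ a.s. If also $\sigma^2\le2\alpha$ and $y>0$, then a.s. $N\ge1$ and the last transaction sells out.*

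(d) *Let $\delta\ge\alpha$, and put $x^*=\gamma k/(\beta-\gamma)$ and $y^*=(x^*+k)/(1-\lambda)$. Then*
$$V(0,y)=V_1(0,y)=A(x^*)^\gamma(y/y^*)^\beta\qquad\text{for }0\le y\le y^*.$$

**Corollary 2.2.** (i) *We have $N=\infty$ a.s. for all optimal controls from all positions with $y>0$ if and only if $\delta<\alpha$ and $\sigma^2\le2\alpha$.*

(ii) *We have $V_n(x,y)=V(x,y)$ for some $n$ and some position with $y>0$ if and only if $\delta\ge\alpha$.*

**Proof.** If $\sigma^2>2\alpha$ and $\zeta=(0,k/2)$, then with positive probability wealth never reaches $k$, so no transaction is ever feasible. The rest follows from (a), (b) and (d). □

The theorem is proved in Subsection 2.5. Below, $C$ and $a$ denote positive constants that may change from line to line.

**2.2. Basic properties of the value function.** For every admissible control,
$$e^{-\alpha t}Z_t+\int_0^te^{-\alpha s}c_s\,ds+k\sum_{\tau_j\le t}e^{-\alpha\tau_j}\quad\text{is a supermartingale with mean at most }|\zeta|. \tag{2.3}$$
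Since the proportion held in stock lies in $[0,1]$,
$$E\sup_{t\le T}Z_t^p\le C_{p,T}|\zeta|^p\qquad(p,T>0). \tag{2.4}$$
Define the frictionless certainty-equivalent return and consumption ratio by
$$\bar r=\max_{0\le\pi\le1}\Big\{r+\pi(\alpha-r)-\tfrac12(1-\gamma)\sigma^2\pi^2\Big\}\in(r,\alpha),\qquad \kappa=\frac{\delta-\gamma\bar r}{1-\gamma}.$$
Transactions decrease $X+(1-\lambda)Y$. Merton's verification argument [13], applied to this quantity, gives
$$V(x,y)\le K\big(x+(1-\lambda)y\big)^\gamma,\qquad K=\kappa^{\gamma-1}/\gamma. \tag{2.5}$$

**Lemma 2.3.** (i) *$V$ is nondecreasing in both variables and does not increase under a transaction. Also, $V(\theta\zeta)\ge\theta^\gamma V(\zeta)$ for $\theta\ge1$.*

(ii) *For each $z$ there is $a_z>0$ such that $V(x+h,y)\ge V(x,y)+a_zh$ whenever $h\ge0$ and $x+y+h\le z$.*

(iii) *For $0<\theta\le1$,*
$$V(x,\theta y)\ge\theta^\beta V(x,y),\qquad V(\theta x,0)\ge\theta^{\delta/r}V(x,0).$$
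*Moreover, $V(\theta\zeta)\to V(\zeta)$ as $\theta\uparrow1$.*

(iv) *The limit $V^\infty(\zeta)=\lim_{z\to\infty}z^{-\gamma}V(z\zeta)$ exists and is continuous, and $V(\zeta)/V^\infty(\zeta)\to1$ as $|\zeta|\to\infty$. With $A^\infty=V^\infty(1,0)$,*
$$A^\infty>A,\qquad V(x,y)\le A^\infty\big(x+(1+\lambda)y\big)^\gamma.$$

**Proof.** (i) Surplus holdings may be left unused, and simultaneous transactions may be merged at a saving. Multiplying a control by $\theta\ge1$ preserves admissibility.

(ii) Consume the extra amount $h$ by the cash rule. The reverse Minkowski inequality in $L^\gamma$ gives $V(x+h,y)^{1/\gamma}\ge V(x,y)^{1/\gamma}+A^{1/\gamma}h$. Now use (2.5).

(iii) We use a waiting argument like the one in [5, Lemma 2.3]. Do nothing until the position dominates the larger one, and then start any control admissible for the latter. In the three cases it suffices to wait until $T(1/\theta)$, until $r^{-1}\log(1/\theta)$, and until $\min(e^{rt},S_t)\ge1/\theta$. The last time tends to zero a.s. as $\theta\uparrow1$.

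(iv) The limit exists by (i) and (2.5), and it is positive for $\zeta\neq0$. Let $\zeta_n\to\zeta\ne0$, $z_n\to\infty$ and $\theta>1$. For large $n$, at most one transaction leads from $\theta z_n\zeta$ to a position dominating $z_n\zeta_n$, and from $z_n\zeta_n$ to one dominating $z_n\zeta/\theta$. Hence $z_n^{-\gamma}V(z_n\zeta_n)\to V^\infty(\zeta)$, which gives continuity and uniform convergence. The upper bound follows from
$$z^\gamma V(x,y)\le V(zx,zy)\le V\big(zx+(1+\lambda)zy+k,\,0\big).$$

Finally, start from $(z+2k,0)$ and set aside $2k$ for fees. Buy stock worth $\varepsilon z$, sell it at time $T$, and use the cash rule throughout. This gives $A^\infty\ge f(\varepsilon)$, where, with $u=1-(1+\lambda)\varepsilon$,
$$f(\varepsilon)=Au^\gamma\Big(1-e^{-\frac{\delta-\gamma r}{1-\gamma}T}\Big)+Ae^{-\delta T}E\Big(ue^{\frac{r-\delta}{1-\gamma}T}+(1-\lambda)\varepsilon S_T\Big)^\gamma.$$
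Here $f(0)=A$, and $f'(0)=\gamma A[(1-\lambda)e^{(\alpha-r)T}-1-\lambda]$ is positive for large $T$. □

By (iii), if $y>0$ and $0\le h\le y$, then
$$V(x,y)-V(x,y-h)\le\max(1,\beta)\,V(x,y)\,h/y. \tag{2.6}$$

**Lemma 2.4.** (i) *The suprema defining $V$ and $V_n$ are attained.*

(ii) *For every admissible control and every stopping time $\tau$,*
$$V(\zeta)\ge E\Big[\int_0^\tau e^{-\delta t}U(c_t)\,dt+e^{-\delta\tau}V(\zeta_\tau)\Big]. \tag{2.7}$$
*For an optimal control, equality holds, and the continuation after $\tau$ is a.s. optimal conditionally on $\mathcal F_\tau$. Moreover, $V(\zeta_{\tau_j-})=V(\zeta_{\tau_j})$ a.s. on $\{\tau_j<\infty\}$.*

**Proof.** (i) We use the compactness method (cf. [9]). Encode consumption by the measure $m(dt)=e^{-\alpha t}c_t\,dt$ on $[0,\infty]$, and regard $(\tau_j,\xi_j)$ as a point of $[0,\infty]\times[-\infty,\infty]$. By (2.3), the laws of $(W,m,(\tau_j,\xi_j)_j)$ along a maximizing sequence are tight. By Skorokhod's theorem, we may assume a.s. convergence.

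The bound $P(\tau_j\le T)\le e^{\alpha T}|\zeta|/(kj)$ shows that $\tau_j\to\infty$ in the limit. By (2.4), $\xi_j$ is finite on $\{\tau_j<\infty\}$. Independence of future Brownian increments from the past passes to the limit. Thus $W$ is a Brownian motion for the filtration generated by the limit objects.

The position is given by
$$Y_t=S_t\Big(y+\sum_{\tau_j\le t}\frac{\xi_j}{S_{\tau_j}}\Big),\qquad e^{-rt}X_t=x-\int_{[0,t]}e^{(\alpha-r)s}m(ds)-\sum_{\tau_j\le t}e^{-r\tau_j}(k+\xi_j+\lambda|\xi_j|).$$
These expressions converge outside a countable set of times. By right continuity, their limits are nonnegative at all times. Discard the singular part of $m$, merge simultaneous transactions, and delete those of size zero. The result is admissible, and a bound $N\le n$ is preserved.

The utility equals $\int U(dm/d\ell)\,d\ell$ for the finite measure $\ell(dt)=e^{-(\delta-\gamma\alpha)t/(1-\gamma)}dt$, where $dm/d\ell$ is the density of the absolutely continuous part. This concave functional is weakly upper semicontinuous [8]. It is at most $Cm([0,\infty])^\gamma$, so it is uniformly integrable along the sequence. Hence the limit is optimal.

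(ii) By Lemma 2.3(iii), every position dominates a rational position whose value is smaller by at most $\varepsilon$. Attaching at time $\tau$ controls for these countably many positions gives (2.7).

Conversely, the conditional law of the continuation after $\tau$ defines an admissible control, so its utility is at most $V(\zeta_\tau)$. For an optimal control this forces equality. The last assertion follows by applying (2.7) to the control stopped just before its $j$th transaction. □

Consider a transaction of an optimal control, leading from $(x_-,y_-)$ to $(x,y)$. The following statements hold a.s. A purchase has $x_->x+k$. A sale has $(1-\lambda)|\xi|\ge k$, since otherwise it lowers $V$ by Lemma 2.3(ii); in particular, $y_-\ge k$. Therefore
$$V(x,y)\ge v_0:=\min\{V(k,0),V(0,k)\}>0. \tag{2.8}$$
Changing the size of the transaction cannot increase the value, so
$$V(x,y)\ge V(x+(1-\lambda)\varepsilon,\,y-\varepsilon),\qquad 0\le\varepsilon\le y, \tag{2.9}$$
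and, after a sale,
$$V(x,y)\ge V(x-\varepsilon,\,y+\varepsilon),\qquad 0\le\varepsilon\le\min(k,x). \tag{2.10}$$

**Lemma 2.5.** *There are $z_1,b_1,T_1,d_1>0$ such that, for $|\zeta|\ge z_1$ and every optimal control,*
$$V(\zeta)\ge Ax^\gamma+b_1|\zeta|^\gamma,\qquad P(\tau_1\le T_1)\ge d_1.$$

**Proof.** The first inequality follows from $V(\zeta)\ge V(x+(1-\lambda)y-k,0)$ and $A^\infty>A$. Consumption before $\tau_1$ yields at most $Ax^\gamma$. By Lemma 2.4, (2.3), (2.5) and Hölder's inequality,
$$V(\zeta)-Ax^\gamma\le KE\big[e^{-\delta\tau_1}Z_{\tau_1}^\gamma\big]\le K|\zeta|^\gamma\Big(P(\tau_1\le T)^{1-\gamma}+e^{-(\delta-\gamma\alpha)T}\Big).$$
Take $T=T_1$ large. □

**2.3. Selling out.** We put $b=(k+1)/(1-\lambda)$, so that selling stock worth $b$ yields one unit of cash.

**Lemma 2.6.** *Under an optimal control, the following hold a.s.*

(i) *A transaction that sells out is the last one, and it leaves $X<z_1$.*

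(ii) *If $\delta<\alpha$, every position $\zeta=(x,y)$ reached by a transaction satisfies*
$$V(\zeta)\ge Ax^\gamma+b_2|\zeta|^\gamma, \tag{2.11}$$
*where $b_2>0$ depends only on the parameters* (2.1). *In particular, no transaction sells out.*

**Proof.** (i) Condition on a sale leading to $(x,0)$. Let the next transaction come after a time $s$ and lead to $(x',y')$. As long as $Y=0$, every realization of the control is also a feasible deterministic plan. Hence
$$\int_0^se^{-\delta t}U(c_t)\,dt+e^{-\delta s}V(x',y')\le V(x,0)$$
pathwise. By Lemma 2.4, equality holds a.s. Suppose that $s<\infty$ with positive probability, and fix such a realization with equality. It is an optimal deterministic plan with $0<s<\infty$ and $y'>0$. Its cash stays above $ke^{-rs}$ before time $s$.

Its consumption is not identically zero. Otherwise, consuming a small amount $h$ and buying less would gain order $h^\gamma$ and lose only $O(h)$, by (2.6). Since $c$ is optimal for the given value of $\int_0^se^{-rt}c_t\,dt$, we get $e^{-\delta t}U'(c_t)=qe^{-rt}$ for a constant $q>0$.

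Now start from $(x-\varepsilon,\varepsilon)$. Consume $c_t+\varepsilon e^{rt}g_t$, where $g$ is bounded and progressively measurable, and put $I=\int_0^sg_t\,dt$. At time $s$, make the purchase that leaves cash $x'$. This is admissible for small $\varepsilon$, and it leaves the stock holding
$$y'+\frac{\varepsilon e^{rs}}{1+\lambda}(\Gamma-I),\qquad \Gamma=(1+\lambda)e^{-rs}S_s-1.$$
By (2.6) and (2.7), with $C$ independent of $g$,
$$V(x-\varepsilon,\varepsilon)\ge V(x,0)+\varepsilon\big(qEI-CE|\Gamma-I|\big)-O(\varepsilon^2).$$
We can make $E|\Gamma-I|$ arbitrarily small. Indeed, take $g=h^{-1}\Gamma'\mathbf 1_{[s-h,s]}$, where $h$ is small and $\Gamma'$ is a bounded $\mathcal F_{s-h}$-measurable approximation of $\Gamma$. Since $E\Gamma>0$, this contradicts (2.10). So the sale is the last transaction, and $x<z_1$ by Lemma 2.5.

(ii) By Lemma 2.5 and (2.8), it suffices to consider $|\zeta|\le z_1$ and $x\ge x_0$, where $Ax_0^\gamma=v_0/2$. After a purchase, $V(\zeta)\ge A(x+k)^\gamma$, which is enough. After a sale, by (2.10), it suffices to find $\varepsilon\le\min(k,x_0/2)$ such that
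$$V(x-\varepsilon,\varepsilon)\ge Ax^\gamma+a\qquad\text{for all }x\in[x_0,z_1]. \tag{2.12}$$

If $\delta<r$, the cash rule takes any $u\in[x_0/2,z_1]$ to $z_1$ in bounded time. Lemma 2.5 then gives $V(u,0)\ge Au^\gamma+a$, and (2.12) follows.

If $\delta\ge r$, cash does not grow under the cash rule. Follow this rule, and sell the stock when it is worth $b$. By (2.2) and concavity of $u^\gamma$,
$$V(x-\varepsilon,\varepsilon)\ge A(x-\varepsilon)^\gamma+A\big((z_1+1)^\gamma-z_1^\gamma\big)(\varepsilon/b)^\beta.$$
As $\beta<1$, this gives (2.12).

Finally, by (i), selling out would give $V(x,0)=Ax^\gamma$, contrary to (2.8) and (2.11). □

**2.4. The impatient investor.** We first show that large wealth tends to decrease.

**Lemma 2.7.** *If $\delta>\bar r$, there are $\Delta>0$, $\theta<1$ and $C$ such that $EV(\zeta_\Delta)\le\theta V(\zeta)+C$ for all $\zeta$ and all optimal controls.*

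**Proof.** Put $u=E\int_0^\Delta e^{-\delta t}U(c_t)\,dt$ and $L=x+(1-\lambda)y$. Start from $(1+\varepsilon)\zeta+(k,0)$. Apply the optimal control to the part $\zeta$, turn the rest into cash $\varepsilon L$, and consume that cash at a constant rate during $[0,\Delta]$. By (2.5), the extra consumption alone has utility at least
$$\varepsilon^\gamma e^{-\delta\Delta}\Delta\,U(L/\Delta)\ge\varepsilon^\gamma\hat v\,V(\zeta),\qquad \hat v=e^{-\delta\Delta}(\kappa\Delta)^{1-\gamma}.$$
The reverse Minkowski inequality gives
$$V\big((1+\varepsilon)\zeta+(k,0)\big)\ge V(\zeta)-u+\Big(u^{1/\gamma}+\varepsilon\big(\hat vV(\zeta)\big)^{1/\gamma}\Big)^\gamma.$$
By Lemma 2.3(iv), every limit point $\hat u$ of $u/V(\zeta)$ as $|\zeta|\to\infty$ satisfies
$$(\hat u^{1/\gamma}+\varepsilon\hat v^{1/\gamma})^\gamma-\hat u\le(1+\varepsilon)^\gamma-1.$$
Letting $\varepsilon\to0$, we get $\hat u\ge\hat v^{1/(1-\gamma)}=\kappa\Delta e^{-\delta\Delta/(1-\gamma)}$.

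Now $EV(\zeta_\Delta)=e^{\delta\Delta}(V(\zeta)-u)$, and $\delta>\bar r$ is equivalent to $\kappa>\delta$. A small $\Delta$ gives the claim for large $|\zeta|$. For bounded $|\zeta|$, use (2.4). □

For $0<\eta<1$, put $H_\eta=\{\zeta:\ y\ge\max(k,\eta|\zeta|)\}$. By (2.5), the ratio $V(\zeta)/y$ in (2.6) is bounded on $H_\eta$. The next lemma controls wealth outside this set.

**Lemma 2.8.** *For every $p\ge1$ there are $\eta$ and $C$ such that, for $\zeta\notin H_\eta$ and every optimal control,*
$$E\big[Z_1^p;\ \zeta_t\notin H_\eta\text{ for all }t<1\big]\le\tfrac12|\zeta|^p+C.$$

**Proof.** Put $B=X+(1+\lambda)Y$ and $\varphi=A^\infty B^\gamma$. Then $\varphi\ge V$, and $\varphi$ decreases at transactions. The drift of $\int_0^te^{-\delta s}U(c_s)\,ds+e^{-\delta t}\varphi(\zeta_t)$ is at most $e^{-\delta t}(-b_0B^\gamma+CYB^{\gamma-1})$, where
$$b_0=(\delta-\gamma r)A^\infty-\frac{1-\gamma}\gamma(\gamma A^\infty)^{-\gamma/(1-\gamma)}.$$
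This expression increases with $A^\infty$ and vanishes at $A$, so $b_0>0$. Outside $H_\eta$, we have $YB^{\gamma-1}\le k^\gamma+\eta B^\gamma$.

Let $\tau$ be the minimum of 1 and the entrance time into $H_\eta$. For small $\eta$, Itô's formula with localization and Lemma 2.4 give
$$\frac{b_0}2E\int_0^\tau e^{-\delta t}B_t^\gamma\,dt\le\varphi(\zeta)-V(\zeta)+C.$$
Since $y\le k+\eta|\zeta|$ and $V(x,0)/x^\gamma\to A^\infty$, the right side is at most $C\eta^\gamma|\zeta|^\gamma+C_\eta$, with $C$ independent of $\eta$.

For $t<1$, (2.3) gives $E[Z_1^\gamma;\tau=1]\le e^{\gamma\alpha}E[Z_t^\gamma;\tau>t]$. Integrate over $t$, and apply the Cauchy–Schwarz inequality and (2.4). We obtain
$$E[Z_1^p;\tau=1]\le C\big(\eta^\gamma|\zeta|^\gamma+C_\eta\big)^{1/2}|\zeta|^{p-\gamma/2}.$$
Choose $\eta$ small. □

The next lemma is the main step. If the investor were unlikely to sell out, he could gain by selling a few more shares now and bearing the shortfall much later.

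**Lemma 2.9.** *Let $\delta>\alpha$. For every $z$ there is $d(z)>0$ with the following property. If $y>0$, $|\zeta|\le z$ and* (2.9) *holds, then every optimal control from $\zeta$ sells out with probability at least $d(z)$.*

**Proof.** Choose $q>1$ with $\alpha+(q-1)\sigma^2/2<\delta$, and let $q'$ be its conjugate exponent. Take $\eta$ from Lemma 2.8 for $p=\max(1,\gamma q')$. Fix an integer $T$, and define, for $0<\varepsilon<y$,
$$\rho=\inf\{t\ge T:\zeta_t\in H_\eta\},\qquad \rho_\varepsilon=\inf\{t:Y_t<\varepsilon S_t\},\qquad \tau^0=\inf\{t:Y_t=0\}.$$
Since $Y/S$ is constant between transactions, $\rho_\varepsilon$ is the time of a sale if it is finite.

a) Put $\tau=\rho\wedge\rho_\varepsilon$. Let $\hat\zeta=(\hat x,\hat y)$ equal $\zeta_\rho$ if $\rho<\rho_\varepsilon$, and $\zeta_{\rho_\varepsilon-}$ otherwise. In both cases $V(\hat\zeta)=V(\zeta_\tau)$. From $(x,y-\varepsilon)$, the same consumption and transactions lead admissibly to $(\hat x,\hat y-\varepsilon S_\tau)$. Using (2.9) and Lemma 2.3(ii) on the left, and Lemma 2.4 and (2.6) on the right, we get
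$$(1-\lambda)a_z\varepsilon\le V(x,y)-V(x,y-\varepsilon)\le\beta\varepsilon\,E\big[e^{-\delta\tau}S_\tau V(\zeta_\tau)/\hat y\big].$$
On $\{\rho<\rho_\varepsilon\}$, the ratio $V(\zeta_\tau)/\hat y$ is bounded, and $E[e^{-\delta\rho}S_\rho]\le e^{-(\delta-\alpha)T}$. On the complement, $\hat y\ge k$. Hence, with $C$ independent of $T$, $\varepsilon$ and $\zeta$,
$$a_z\le Ce^{-(\delta-\alpha)T}+CE\big[e^{-\delta\rho_\varepsilon}S_{\rho_\varepsilon}Z_{\rho_\varepsilon}^\gamma;\ \rho_\varepsilon\le\rho\big]. \tag{2.13}$$

b) The integrand in (2.13) is dominated by $\sum_n\Xi_n$, where
$$\Xi_n=\mathbf 1_{\{\rho\ge n\}}\sup_{n\le t\le n+1}e^{-\delta t}S_tZ_t^\gamma.$$
By Lemma 2.8, the numbers $u_n=E[Z_n^p;\rho\ge n]$ satisfy $u_{n+1}\le u_n/2+C$ for $n\ge T$, so they are bounded. The $L^q$ norm of $\sup_{[n,n+1]}e^{-\delta t}S_t$ decays exponentially. Hölder's inequality and (2.4) now give $\sum_nE\Xi_n<\infty$.

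c) Let $\varepsilon\to0$. On $\{\tau^0=\infty\}$ we have $\rho_\varepsilon\to\infty$, and the integrand tends to zero because $\Xi_n\to0$. On $\{\tau^0<\infty\}$ we have $\rho_\varepsilon=\tau^0$ for small $\varepsilon$, and $Z_{\tau^0}<z_1$ by Lemma 2.6. Thus
$$a_z\le Ce^{-(\delta-\alpha)T}+CE\big[e^{-\delta\tau^0}S_{\tau^0}\big]\le 2Ce^{-(\delta-\alpha)T}+C\Big(E\sup_{t\le T}S_t^2\Big)^{1/2}P(\tau^0\le T)^{1/2}.$$
Choose $T$ so that the first term on the right is at most $a_z/2$. □

**2.5. Proof of Theorem 2.1.** Part (a) is Lemma 2.4(i). For (b) and (c) we use the following fact:
$$\text{if }\sigma^2\le2\alpha,\text{ then }P(N<\infty\text{ and }Y_t>0\text{ for all large }t)=0. \tag{2.14}$$
Indeed, $\limsup_nS_n=\infty$ a.s., so on this event $Z_n\ge z_1$ for infinitely many integers $n$. For these $n$, Lemma 2.5 gives $P(\text{a transaction occurs after }n\mid\mathcal F_n)\ge d_1$. But these conditional probabilities converge a.s. to $\mathbf 1_{\{N=\infty\}}$.

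(b) By Lemma 2.6, $Y$ stays positive. From any position with $y>0$, the process $yS$ reaches $z_1$ with positive probability. By Lemma 2.5, a further transaction therefore has positive probability. Induction gives $P(N>n)>0$, and (2.14) gives the last assertion.

(c) Fix $z\ge z_1$. By (2.4), choose $z'\ge z$ so that, starting from wealth $z$, the probability of exceeding $z'$ within time $T_1$ is at most $d_1/2$.

Suppose that $Z_t\le z$, and wait until a transaction occurs or $Z$ reaches $z$. If neither happens, then $N<\infty$. In the first case, the transaction leaves wealth at most $z$. In the second, with conditional probability at least $d_1/2$, a transaction follows that leaves wealth at most $z'$. Lemmas 2.6(i) and 2.9 therefore give
$$P(N<\infty\mid\mathcal F_t)\ge d_1d(z')/2\qquad\text{on }\{Z_t\le z\}.$$
Since $\delta>\alpha>\bar r$, Lemma 2.7 gives $\sup_nEV(\zeta_{n\Delta})<\infty$. By Fatou's lemma, $\liminf_nZ_{n\Delta}<\infty$ a.s. So $P(N<\infty\mid\mathcal F_{n\Delta})$ a.s. does not tend to zero. By Lévy's zero–one law, $N<\infty$ a.s. The remaining assertion follows from (2.14).

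(d) Selling out when $Y$ reaches $y^*$ attains the stated value, by (2.2). For the upper bound, put
$$\psi(x)=Ax^\gamma\quad(x\le x^*),\qquad \chi(y)=A(x^*)^\gamma(y/y^*)^\beta\quad(y\le y^*),$$
and extend both functions by their tangent lines. Then $\psi$ is concave, $\chi$ is convex, and $\chi'(y^*)=(1-\lambda)\psi'(x^*)$. We show that $V(x,y)\le\psi(x)+\chi(y)$.

The expression $\sup_c\{U(c)+(rx-c)\psi'\}-\delta\psi$ vanishes on $(0,x^*]$ and decreases afterwards, since $\delta>r$. The expression $\frac12\sigma^2y^2\chi''+\alpha y\chi'-\delta\chi$ vanishes on $(0,y^*)$. It has a nonpositive jump at $y^*$ and is nonincreasing afterwards, since $\delta\ge\alpha$.

A purchase does not increase $\psi+\chi$, because $\sup\chi'\le\inf\psi'$. Consider a sale of $h$ with net proceeds $u=(1-\lambda)h-k>0$; the case $u\le0$ is clear. Then
$$\psi(x+u)-\psi(x)\le\psi(u)\le\chi(h)\le\chi(y)-\chi(y-h).$$
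The outer inequalities use concavity and convexity. The middle one holds for $h\le y^*$ because $y^*$ maximizes $((1-\lambda)h-k)^\gamma h^{-\beta}$, and it is an equality for $h\ge y^*$.

Thus $\int_0^te^{-\delta s}U(c_s)\,ds+e^{-\delta t}(\psi(X_t)+\chi(Y_t))$ is a nonnegative supermartingale for every admissible control. The upper bound follows. □

## 3. THE LONG-RUN DISTRIBUTION OF WEALTH

**3.1. Tightness.** In this section we assume that
$$\delta<\alpha,\qquad \sigma^2<2\alpha. \tag{3.1}$$
For $p>0$, consider the following drift condition: there are $T>0$, $\theta<1$ and $C$ such that
$$EV(\zeta_T)^{p/\gamma}\le\theta V(\zeta)^{p/\gamma}+C\qquad\text{for all }\zeta\text{ and all optimal controls}. \tag{3.2}$$
Let $\vartheta_t=\inf\{\tau_j-t:\tau_j>t\}$ be the time remaining until the next transaction.

**Theorem 3.1.** *Assume* (3.1) *and* (3.2). *For every optimal control from a position with $y>0$, there is $a>0$ such that*
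$$\sup_{t\ge0}E\big[Z_t^p+Z_t^{-a}+e^{a\vartheta_t}\big]<\infty. \tag{3.3}$$
*In particular, the laws of $Z_t$ are tight on $(0,\infty)$. If $\delta>\bar r$, then* (3.2) *holds with $p=\gamma$.*

The danger is that a transaction leaves so little stock that a very long wait follows. The next lemma shows that this is unlikely.

**Lemma 3.2.** *Let $\zeta=(x,y)$ be reached by a transaction of an optimal control, and restart time there.*

(i) *There are $y_0,a,C>0$, depending only on the parameters, such that $P(\tau_1>t)\le C(y^a+e^{-at})$ if $y\le y_0$.*

(ii) *If the transaction is a purchase and $|\zeta|\le z$, then $y$ is bounded below by a positive constant depending only on $z$ and the parameters.*

**Proof.** Choose $y_0<\min(1,k^2)$ so small that, by (2.8), $x$ is bounded away from zero when $y\le y_0$. For such $y$, put
$$\rho=\tau_1\wedge T(y^{-1/2})\wedge t,\qquad F=\{\rho<\tau_1\},\qquad \Theta=\int_0^\rho e^{-\delta s}U(c_s)\,ds+e^{-\delta\rho}V(\zeta_\rho).$$
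Then $E\Theta=V(\zeta)$, and $Y\le\sqrt y<k$ before $\rho$.

Outside $F$, the transaction at $\rho$ is therefore a purchase. Each such realization of consumption and final position can be financed deterministically from $(x+2\sqrt y,0)$. By Lemma 2.3(iii),
$$\Theta\le V(x+2\sqrt y,0)\le V(x,0)+C|\zeta|^\gamma\sqrt y.$$
On $F$ we have $Z_\rho\le xe^{r\rho}+\sqrt y$, so
$$\Theta\le Ax^\gamma+C|\zeta|^\gamma\exp\big\{-(\delta-\gamma r)\big(T(y^{-1/2})\wedge t\big)\big\}.$$
Take expectations, using (2.2) with $\delta-\gamma r$ in place of $\delta$. This gives
$$V(\zeta)\le(1-P(F))V(x,0)+P(F)Ax^\gamma+C|\zeta|^\gamma(y^a+e^{-at}). \tag{3.4}$$
Since $V(x,0)\le V(\zeta)$ and $\{\tau_1>t\}\subset F$, part (i) follows from (2.11).

Since $Ax^\gamma\le V(x,0)$, letting $t\to\infty$ in (3.4) gives $V(\zeta)\le V(x,0)+Cz^\gamma y^a$. After a purchase, $V(\zeta)\ge V(x+k,0)\ge V(x,0)+a_{z+k}k$. This proves (ii). □

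**Proof of Theorem 3.1.** The last assertion is Lemma 2.7. Iterating (3.2) and using (2.4), (2.5) and Lemma 2.5, we get
$$\sup_tE\sup_{t\le s\le t+1}Z_s^p\le C(1+|\zeta|^p). \tag{3.5}$$

a) From a position $\zeta$ reached by a transaction,
$$P(\tau_1>t)\le C(1+|\zeta|^p)e^{-at}. \tag{3.6}$$
It suffices to consider large $t$. If $y\le e^{-\mu t/2}$, use Lemma 3.2(i). Otherwise $Z_t\ge e^{-\mu t/2}S_t$ on $\{\tau_1>t\}$, so
$$P(\tau_1>t)\le P(S_t\le e^{3\mu t/4})+P(Z_t\ge e^{\mu t/4}).$$
Both terms decay exponentially, by $\mu>0$ and (3.5). This second argument also applies to the fixed initial position. From now on, constants may depend on that position.

b) Let $F_n(v)$ be the event that some transaction in $[n,n+1)$ is followed by a gap longer than $v$. By (2.3), the conditional mean number of transactions in this interval, given $\mathcal F_n$, is at most $1+e^\alpha Z_n/k$. Distinguish whether $Z$ exceeds a level $z\ge1$ on $[n,n+1]$. Then (3.5) and (3.6) give
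$$P(F_n(v))\le Cz^{-p}+Cz^{1+p}e^{-av}.$$
Optimizing in $z$, we get $P(F_n(v))\le Ce^{-av}$ with a smaller $a$. Therefore, uniformly in $t$,
$$P(\vartheta_t>u)\le P(\tau_1>u)+\sum_{n\le t}P\big(F_n(u+(t-n-1)^+)\big)\le Ce^{-au}.$$

c) By (2.3), $P(\vartheta_t\le u\mid\mathcal F_t)\le e^{\alpha u}Z_t/k$. Hence
$$P(Z_t\le\varepsilon)\le Ce^{-au}+e^{\alpha u}\varepsilon/k.$$
Taking $u=(2\alpha)^{-1}\log(1/\varepsilon)$ gives a bound by a positive power of $\varepsilon$. This proves (3.3). □

**3.2. The Pareto exponent.** We now assume also that the Merton proportion satisfies
$$\pi^*=\frac{\alpha-r}{(1-\gamma)\sigma^2}<1. \tag{3.7}$$
We use the known solution of the problem with $k=0$ and continuous trading. See [13] for $\lambda=0$, and [6, 16] and [10, Theorem 1] for $\lambda>0$. Under (2.1) and (3.7), it has the following properties.

- The value $V^0$ is a $C^2$ solution of the Bellman equation away from the origin. It is homogeneous of degree $\gamma$ and has positive first derivatives. By Itô's formula, it is the value on every filtered space.
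- There is an optimal strategy $(c^0,\zeta^0)$ adapted to $W$, with $c^0=(V_x^0)^{1/(\gamma-1)}$. Its trades leave $V^0$ unchanged.
- After an initial trade, its stock proportion $\Pi$ equals $\pi^*$ if $\lambda=0$. If $\lambda>0$, then $\Pi$ is a nondegenerate diffusion reflected in a compact subinterval of $(0,1)$.

Consequently, $G_t^0=V^0(\zeta_t^0)$ satisfies $dG^0=G^0(f(\Pi)\,dt+h(\Pi)\,dW)$, with $f,h$ continuous and $h>0$. For $p\ge0$ and $q=p/\gamma$, there is a number $\Lambda(p)$ such that
$$C_p^{-1}e^{\Lambda(p)t}\le E\big(G_t^0/V^0(\zeta)\big)^{q}\le C_pe^{\Lambda(p)t}\qquad\text{for all }t\text{ and }\zeta\ne0. \tag{3.8}$$
For $\lambda=0$ this is immediate. For $\lambda>0$, let $\mathcal L_\Pi$ be the generator of $\Pi$. Then $\Lambda(p)$ is the principal Neumann eigenvalue of
$$\mathcal L_\Pi+qh(\pi)\sigma\pi(1-\pi)\frac d{d\pi}+qf(\pi)+\tfrac12q(q-1)h(\pi)^2.$$
Indeed, if $\phi>0$ is its eigenfunction, then $e^{-\Lambda(p)t}(G_t^0)^q\phi(\Pi_t)$ is a martingale.

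By (3.8), $\Lambda$ is convex and $\Lambda(0)=0$. Since $h>0$, we have $\Lambda(p)\to\infty$. If $\Lambda$ takes a negative value, it therefore has a unique positive zero $p^*$. In that case optimal wealth for $k=0$ tends to zero, in the sense that its moments of order $0<p<p^*$ decay exponentially.

**Theorem 3.3.** *Assume* (3.1) *and* (3.7).

(a) *Suppose that $\Lambda$ takes a negative value. For every $k>0$ and every optimal control from a position with $y>0$,* (3.3) *holds for each $0<p<p^*$. Every weak limit point $\nu$, as $T\to\infty$, of $T^{-1}\int_0^TP(Z_t\in\cdot)\,dt$ is a probability measure on $(0,\infty)$, and*
$$\lim_{z\to\infty}\frac{\log\nu([z,\infty))}{\log z}=-p^*.$$

(b) *If $\delta>\bar r$, the hypothesis of* (a) *holds for every $\lambda\in[0,1)$, and $p^*>\gamma$. If $\lambda=0$, it holds exactly when $\delta>r+(\alpha-r)^2/(2\sigma^2)$, and then*
$$p^*=(1-\gamma)\Big(\frac{2\sigma^2(\delta-r)}{(\alpha-r)^2}-1\Big). \tag{3.9}$$

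Put $G_t=V(\zeta_t)$. We first compare $G$ with $G^0$, using the same initial position and the same Brownian motion.

**Lemma 3.4.** *For each $T$, uniformly over optimal controls,*
$$\sup_{t\le T}E|G_t-G_t^0|=o(|\zeta|^\gamma)\qquad\text{as }|\zeta|\to\infty.$$

**Proof.** a) We show that $V^\infty=V^0$. Clearly $V^\infty\le V^0$. For the converse, ignore fixed fees at first and start from $\zeta+(\eta,0)$. Consume $c^0$, and at the times $j/n\le T'$ adjust the number of shares to that held by $\zeta^0$. By convergence of the Riemann sums, the cash account is at least $X^0+\eta-o(1)$, uniformly on $[0,T']$ in probability as $n\to\infty$.

Stop all activity at $T'$, or earlier if cash would fall below $\eta/2$. The utility tends to $E\int_0^{T'}e^{-\delta t}U(c_t^0)\,dt$. For fixed $n$, multiply this strategy by a large $z$. The reserve $z\eta/2$ then pays all the fixed fees. Hence $V^\infty(\zeta+(\eta,0))\ge V^0(\zeta)$, and we let $\eta\to0$.

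b) Put $D(u,v)=2U((u+v)/2)-U(u)-U(v)$. The average of the two strategies is admissible for $k=0$. By a) and Lemma 2.3(iv),
$$E\int_0^\infty e^{-\delta t}D(c_t,c_t^0)\,dt\le V^0(\zeta)-V(\zeta)=o(|\zeta|^\gamma).$$
Homogeneity and strict concavity give, for each $\eta>0$,
$$|U(u)-U(v)|\le\eta\,(U(u)+U(v))+C_\eta D(u,v).$$
Thus $E\int_0^\infty e^{-\delta t}|U(c_t)-U(c_t^0)|\,dt=o(|\zeta|^\gamma)$. The claim follows because $G_t$ and $G^0_t$ are the conditional expectations of the respective utilities after time $t$. □

**Proof of Theorem 3.3.** (a) For large $|\zeta|$, all positive moments of $G_T/V(\zeta)$ are bounded, by (2.4). By Lemma 3.4, they differ from those of $G_T^0/V^0(\zeta)$ by $o(1)$. If $0<p<p^*$, then (3.8) with $T$ large gives (3.2). Theorem 3.1 now gives (3.3), so $\nu$ is a probability measure on $(0,\infty)$ and $\nu([z,\infty))\le Cz^{-p}$.

For the lower bound, fix $p>p^*$ and put $q=p/\gamma$. The same comparison gives $T,M,g_0,\eta>0$ such that, whenever $V(\zeta)\ge g_0$,
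$$E\min\big(G_T/V(\zeta),M\big)^q\ge2,\qquad P\big(G_s\ge\eta V(\zeta)\big)\ge\tfrac12\quad(0\le s\le1). \tag{3.10}$$

*Step 1: reaching the level $2g_0$.* Choose $z'$ such that $V\ge2g_0$ when wealth exceeds $z'$. Consider a position with $|\zeta|\le z$ and $y\ge y_1>0$. From $(x,y+\varepsilon)$, follow an optimal control for $\zeta$, and sell the extra shares at time $\rho=T(b/\varepsilon)$. Lemmas 2.3 and 2.4 give
$$a_{z'+1}E[e^{-\delta\rho};Z_\rho\le z']\le V(x,y+\varepsilon)-V(x,y)\le C\varepsilon.$$
But $Ee^{-\delta\rho}=(\varepsilon/b)^\beta$ and $\beta<1$. Fix $\varepsilon$ small, and then $T'$ with $e^{-\delta T'}\le\frac13(\varepsilon/b)^\beta$. We obtain
$$P(\rho\le T',\ Z_\rho>z')\ge\tfrac13(\varepsilon/b)^\beta.$$

By (3.3) and (3.5), there are $u$ and $z$ such that, for every $t$, with probability at least $1/2$ the next transaction occurs by time $t+u$ and at wealth at most $z$. Just before a sale, $Y\ge k$. Just after a purchase, $Y$ is bounded below by Lemma 3.2(ii). The preceding estimate therefore applies. Hence $G$ reaches $[2g_0,\infty)$ during $[t,t+u+T']$ with probability bounded below, uniformly in $t$.

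*Step 2: reaching a level $g>2g_0$.* Restart time when $G\ge2g_0$, and define
$$\hat G_0=2g_0,\qquad \hat G_{n+1}=\hat G_n\min\big(G_{(n+1)T}/G_{nT},M\big).$$
Then $\hat G_n\le G_{nT}$. Let $m$ be the exit time of $\hat G$ from $(g_0,g)$. By (3.10), $2^{-(n\wedge m)}\hat G_{n\wedge m}^q$ is a submartingale. Thus
$$(2g_0)^q\le g_0^q+2^{-n}g^q+(Mg)^qP\Big(\max_{j\le n}G_{jT}\ge g\Big).$$
With $n$ of order $\log g$, the last probability is at least $ag^{-q}$.

*Step 3: averaging.* Combine the two steps with the second inequality in (3.10). For all $t$ and all large $g$,
$$\int_t^{t+C\log g}P(G_s\ge\eta g)\,ds\ge ag^{-q}.$$
Since $G\le KZ^\gamma$ and $[z,\infty)$ is closed, we get $\nu([z,\infty))\ge az^{-p}/\log z$ for large $z$. Letting $p$ approach $p^*$ from both sides proves (a).

(b) If $\delta>\bar r$, then Lemmas 2.7 and 3.4 and homogeneity give $EG_\Delta^0\le\theta V^0(\zeta)$ for all $\zeta$. Hence $\Lambda(\gamma)<0$. If $\lambda=0$, optimal wealth for $k=0$ is a geometric Brownian motion, and
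$$\Lambda(p)=\frac p{1-\gamma}\Big[r-\delta+\frac{(\alpha-r)^2}{2\sigma^2}\Big(1+\frac p{1-\gamma}\Big)\Big].$$
This gives the criterion and (3.9). □

**3.3. An example.** The computations in [5] use $\sigma=0.3$, $\gamma=0.3$, $\alpha=0.11$, $r=0.07$, $\delta=0.1$, $k=0.05$ and $\lambda=0.1$. For these values,
$$\pi^*\approx0.635,\qquad \sigma^2/2=0.045<\alpha,\qquad \bar r\approx0.083<\delta<\alpha.$$
In the problem without truncation of wealth or consumption, a stockholder therefore never sells out and trades forever. At every position with $y>0$, we have $V_n<V$ for all $n$. The laws of his wealth are tight on $(0,\infty)$, and their long-run averages have a Pareto exponent larger than $0.3$. With $\lambda=0$ in place of $0.1$, this exponent equals $1.6625$ for every $k>0$. If instead $\delta$ is raised to any value above $0.11$, he almost surely sells all his stock after finitely many transactions and never returns to the market.
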